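# SHARP POOL SIZES FOR THE SAMPLING/IMPORTANCE RESAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sampling/importance resampling algorithm selects $m$ values from a pool of $M$ proposals. Li (2007) gave a sufficient condition on $M$ for tight resampling to make at most $b$ copies of every proposal with a prescribed limiting probability. We replace it by necessary and sufficient conditions, and then study the joint distribution of the output. (a) For every weight distribution with infinite support, the probability of more than $b$ copies is found up to $o(1)$ for Sampford resampling and for the least favourable tight algorithm. For unbounded weights it is also found for the most favourable one. No moment assumption is needed. (b) When $M/m\to\infty$ and a tail condition holds, the total variation distance between the Sampford resample and a random sample from the target is found up to $o(1)$. (c) For unbounded weights, if any rule for selecting from the pool makes this distance vanish, Sampford resampling does so with a pool larger by a factor $1+o(1)$. We also show that Li's condition is not always sufficient when its moment index is below two. Finite-sample bounds reduce four of his tabulated pool sizes by 20 to 30 percent.

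*Key words and phrases:* Importance weight, pool size, Sampford sampling, tight resampling algorithm, total variation distance.

## 1. Introduction

Monte Carlo work often calls for a sample from a density $f$ that is known only up to a constant. The sampling/importance resampling (SIR) algorithm of Rubin (1987, 1988) produces an approximate one without iteration. A pool of $M$ values is drawn from a convenient density $h$, and $m$ values are resampled according to the weights $f/h$. Since the cost grows with $M$, one wants the smallest pool for which the resample can be treated as independent and identically distributed (i.i.d.).

Li (2004, 2007) judged a resample by the largest number of copies made of one input. He used tight resampling, in which each expected number of copies is rounded up or down. In particle filtering this is called stochastic rounding (Brown, Jenkins, Johansen and Koskela (2021)). The main theorem of Li (2007) gives a sufficient condition, in terms of an extreme quantile of the weight, for no input to be copied more than $b$ times with limiting probability at least $1-\gamma$. It leaves open what pool size is necessary, and whether a resample without duplicates is in fact nearly i.i.d.

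Related work mostly concerns a fixed number of outputs. Skare, Bølviken and Holden (2003) gave convergence rates for SIR as $M$ grows. Pfeffermann, Krieger and Rinott (1998) showed that a fixed number of units, drawn with unequal probabilities from a growing i.i.d. population, are asymptotically independent under several common designs. Chatterjee and Diaconis (2018) found the sample size needed for importance sampling estimates. For a single output, Block and Polyanskiy (2023) related the total variation error to the tail of the weight. Shin, Pang and Jun (2026) attained the optimized rejection sampling bound without tuning, and Kurennoy, Yarullin and Reid (2026) found the limiting error at a critical pool size. We know of no earlier answer to the two questions above when $m$ grows and the weights are unbounded.

In this paper we answer the first question for all weight distributions with infinite support (Theorem 1). The answer depends on the tight algorithm. We treat the design of Sampford (1967), the least favourable algorithm and, for unbounded weights, the most favourable one. For the second question we use Sampford's design and assume $M/m\to\infty$ and a tail condition. We find the total variation distance from an i.i.d. sample, including in the critical range where duplicates occur with probability strictly between zero and one (Theorem 2). For unbounded weights, the pool size needed to make this distance vanish is optimal to first order among all selection rules (Theorem 3).

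Section 2 describes the algorithm. Duplicates are studied in Section 3 and the joint distribution in Section 4. Section 5 treats numerical determination of $M$, and Section 6 concludes. The longer proofs are in the appendix.

## 2. SIR Algorithm

Let $f$ and $h$ be densities on a Euclidean space, with $h>0$ wherever $f>0$. The scale of the weights is immaterial, so we take $\omega=f/h$. For $X\sim h$, the weight $W=\omega(X)$ has mean one. Let $G$ be its distribution function, and put
$$\Psi(t)=\mathrm E(W-t)_+,\qquad \lambda=M/m .$$

**Step 1.** Draw the pool $X_1,\ldots,X_M$ i.i.d. from $h$. Put $W_i=\omega(X_i)$, $S=\sum_iW_i$ and $r_i=mW_i/S$. If $S=0$, put $r_i=m/M$.

**Step 2.** Draw counts $q_i$ with $\sum_iq_i=m$ and $\mathrm E(q_i\mid\text{pool})=r_i$. List $q_i$ copies of each $X_i$, in uniformly random order, as $Y_1,\ldots,Y_m$.

The algorithm is *tight* if $\lfloor r_i\rfloor\le q_i\le\lceil r_i\rceil$ for all $i$. Limits are taken as $m\to\infty$, with $f$, $h$ and a positive integer $b$ fixed, along an arbitrary sequence $M=M(m)\ge m/b$.

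One tight algorithm plays a special part. Write
$$\rho_i=r_i-\lfloor r_i\rfloor,\qquad n=\sum_i\rho_i,\qquad d=\sum_i\rho_i(1-\rho_i).$$
If the integer $n$ is zero, take $q_i=r_i$. Otherwise let $B_i$ be independent Bernoulli$(\rho_i)$ variables, and put
$$N=\sum_iB_i,\qquad A=\sum_iB_i(1-\rho_i),\qquad C=\mathrm E[A;N=n].$$
*Sampford resampling* sets $q_i=\lfloor r_i\rfloor+B_i$, after reweighting the distribution of $(B_i)$ by $A\,1\{N=n\}/C$. Sampford (1967) showed that the reweighted $B_i$ still has mean $\rho_i$, so the algorithm is tight.

**Lemma 1.** *Fix $\rho_1,\ldots,\rho_M\in[0,1)$ with integer sum $n\ge1$. Then $C=\mathrm E(N-n)_+$, and $C/\sqrt{d/(2\pi)}\to1$ uniformly as $d\to\infty$. For every set $H$ of indices, Sampford resampling satisfies*
$$\prod_{i\in H}(1-\rho_i)-\frac1C\le\Pr(B_i=0\text{ for all }i\in H)\le\prod_{i\in H}(1-\rho_i).$$

The identity for $C$ appears in Correa et al. (2024), and the upper bound follows from the negative dependence proved by Brändén and Jonasson (2012). Appendix A.1 gives a short proof of the whole lemma.

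## 3. Relation between $M$ and $m$

Given $0<\gamma<1$, Li's requirement is
$$\liminf_{m\to\infty}\Pr(\max_iq_i\le b)\ge1-\gamma.\tag{1}$$
Let $\alpha=-\ln(1-\gamma)$ and $\xi=\min\{w:G(w)\ge1-\alpha/M\}$. Theorem 1 of Li (2007) states that (1) holds for every tight algorithm if $\mathrm EW^c<\infty$ for some $c\in[1,2]$ and
$$\frac{M-m\xi/b}{\sqrt{M\xi^{2-c}}}\to\infty.\tag{2}$$

This condition treats every input with $r_i>b$ as a failure. Under tight resampling, such an input receives more than $b$ copies only with probability $\phi(r_i)$, where $\phi(x)=\min\{1,(x-b)_+\}$. Therefore
$$\max_i\phi(r_i)\le\Pr(\max_iq_i>b\mid\text{pool})\le\min\Big\{1,\sum_i\phi(r_i)\Big\}.\tag{3}$$
For $t>0$ define
$$K(t)=M\,\mathrm E\phi(W/t)=M\int_b^{b+1}\{1-G(xt)\}\,dx=\frac Mt\{\Psi(bt)-\Psi((b+1)t)\},$$
$$F_0(t)=1-e^{-K(t)},\qquad F_+(t)=\mathrm E\min\Big\{1,\sum_i\phi(W_i/t)\Big\},\qquad F_-(t)=1-\int_b^{b+1}G(xt)^M\,dx .$$
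Note that $F_-(t)=\mathrm E\max_i\phi(W_i/t)$. The three functions $F$ are nonincreasing, and we set them equal to one for $t\le0$.

If $S\ge mt$, then $r_i\le W_i/t$. Thus (3) gives, for every tight algorithm and all $m$, $M$ and $t>0$,
$$\Pr(\max_iq_i>b)\le\min\{K(t),\,1-G(bt)^M\}+\Pr(S<mt).\tag{4}$$
Taking $t=\xi/b$ and using Chebyshev's inequality recovers Li's theorem for $c=2$.

An exact answer must allow for the randomness of $S$. Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the mean and variance of $\min\{W,(b+2)\lambda\}$, and let
$$T\sim N\big(\lambda\mu_\lambda,\ \lambda\sigma_\lambda^2/m\big).$$

**Theorem 1.** *Suppose the support of $G$ is an infinite set.*

*(a) Under Sampford resampling, $\Pr(\max_iq_i>b)=\mathrm EF_0(T)+o(1)$.*

*(b) The largest value of $\Pr(\max_iq_i>b)$ over tight algorithms is $\mathrm EF_+(T)+o(1)$.*

*(c) If $W$ is unbounded, the smallest value over tight algorithms is $\mathrm EF_-(T)+o(1)$.*

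*Hence $\limsup\mathrm EF(T)\le\gamma$ is necessary and sufficient for (1) to hold under Sampford resampling ($F=F_0$), under every tight algorithm ($F=F_+$), or, for unbounded $W$, under some tight algorithm ($F=F_-$).*

The proof, in Appendix A.2, rests on an approximate independence between a maximum and a truncated sum. Results of this kind for a fixed distribution go back to Chow and Teugels (1979). Here the truncation level moves with $m$, and no regularity of the tail is assumed.

In general $T$ cannot be replaced by $\lambda$. Let $W$ be uniform on $(0,2)$, $b=1$ and $M=2m$. Then $K(\lambda)=0$, but $K(T)$ converges in distribution to $\min(Z,0)^2/6$ with $Z$ standard normal. The Sampford resample is free of duplicates with limiting probability $1/2+\sqrt3/4\approx0.933$. For the unbounded families considered by Li, the replacement is valid.

**Corollary 1.** *Suppose $W$ has a Gamma distribution, or $1-G$ is regularly varying with index $-s<-1$. Under Sampford resampling, $\Pr(\max_iq_i\le b)=e^{-K(\lambda)}+o(1)$. Thus (1) holds if and only if*
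$$\limsup_{m\to\infty}\ m\{\Psi(b\lambda)-\Psi((b+1)\lambda)\}\le\alpha .$$

For comparison, let $M_0$ be the smallest solution of $K(\lambda)\le\alpha$, and $M_1$ the smallest solution of $M\{1-G(b\lambda)\}\le\alpha$. Any sequence satisfying (2) is eventually at least $M_1$. In the regularly varying case, both left sides equal $m$ times a regularly varying function of $\lambda$ with index $1-s$. Inverting gives
$$\frac{M_0}{M_1}\to\Big\{\int_b^{b+1}(b/x)^s\,dx\Big\}^{1/(s-1)}<1 .$$
The limit is $1/2$ when $b=1$ and $s=2$.

For exponential weights, $M_0=(m/b)\{\ln(m/\alpha)+o(1)\}$, while $M_1$ exceeds $M_0$ by about $(m/b)\ln\ln m$. The most favourable tight algorithm gains at first order. If $M\sim(m\ln m)/y$, then $\mathrm EF_-(T)\to\phi(y)$, so its threshold is $(m\ln m)/(b+\gamma)$.

The truncated mean in $T$ is essential. The proof in Li (2007) replaces a truncated mean by the full mean, and for $c<2$ this can change the conclusion.

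**Proposition 1.** *For each $c\in[1,2)$, there are a weight distribution with $\mathrm EW^c<\infty$ and a sequence $M$ satisfying (2) such that $\liminf\Pr(\max_iq_i\le b)=0$ under Sampford resampling.*

## 4. Distance from a Random Sample

Duplicates are only a symptom of dependence. Let $Y_1^*,\ldots,Y_m^*$ be i.i.d. from $f$, and for Sampford resampling define
$$\Delta(M)=\sup_E\big|\Pr\{(Y_1,\ldots,Y_m)\in E\}-\Pr\{(Y_1^*,\ldots,Y_m^*)\in E\}\big| .$$
The error probabilities of any analysis that treats the resample as i.i.d. are off by at most $\Delta(M)$. Since $f$ is a density, $\Delta(M)\ge\Pr(\max_iq_i>1)$. Put
$$D=m\Psi(\lambda),\qquad g(u)=\begin{cases}1,&u\le1,\\(2/u-1)_+,&u>1,\end{cases}\qquad L=\prod_{j=1}^mg\big(\omega(Y_j^*)/\lambda\big).$$

**Theorem 2.** *Suppose that $\lambda\to\infty$ and*
$$\sqrt m\,\Psi(c_0\lambda)\to0\quad\text{for some fixed }c_0\in(0,1).\tag{5}$$
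*Then, under Sampford resampling,*
$$\Delta(M)=1-\mathrm E\min\{1,e^DL\}+o(1).\tag{6}$$
*In particular:*

*(a) $1-e^{-D/2}-o(1)\le\Delta(M)\le1-e^{-2D}+o(1)$, and $\Delta(M)\le m\,\mathrm E[W;W>\lambda]+o(1)$.*

*(b) If $D$ is bounded and $m\,\mathrm E(W-\lambda)_+^2/\lambda\to0$, then $\Delta(M)$ and $\Pr(\max_iq_i>1)$ are both $1-e^{-D}+o(1)$.*

For unbounded weights, (5) implies $\lambda\to\infty$. For Gamma weights and regularly varying tails with $s>1$, (5) holds whenever $D$ is bounded.

Under the conditions of (b), duplicates account for the entire asymptotic distance from an i.i.d. sample. For exponential weights and $M=\lceil m(\ln m+x)\rceil$, we get $\Delta(M)\to1-\exp(-e^{-x})$. By contrast, multinomial resampling avoids duplicates with probability at most $\prod_{j<m}(1-j/M)$, so it needs $M/m^2\to\infty$ for the distance to vanish.

For Sampford resampling and $b=1$, the next result strengthens the conclusions of Corollaries 1 and 2 of Li (2007) from absence of duplicates to approximate independence. It also removes his term $m\ln\ln m$.

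**Corollary 2.** *$\Delta(M)\to0$ in each of the following cases.*

*(i) $\mathrm EW^c<\infty$ for some $c>1$, and $M\ge\tau m^{c/(c-1)}$ for a constant $\tau>0$.*

*(ii) $\mathrm Ee^{tW}<\infty$ for some $t>0$, and $M\ge m(\ln m-k)/t$ for a constant $k$.*

Finally, consider all randomized rules that return $m$ members of the pool. A rule need not be tight or unbiased, and it may know $f$ and $h$. Let $\Delta^*(M)$ be the infimum, over these rules, of the total variation distance from $(Y_1^*,\ldots,Y_m^*)$.

**Theorem 3.** *Suppose $W$ is unbounded. For every fixed $k>1$,*
$$\Delta(\lceil kM\rceil)\le\frac{2k^2}{(k-1)^2}\,\Delta^*(M)+o(1).$$
*If $\Delta^*(M)\to0$, then $m\Psi(k\lambda)\to0$ for every $k>1$, and $\Delta(M')\to0$ for some sequence $M'=(1+o(1))M$.*

The lower bound on $\Delta^*$ in the proof is an $m$-output version of the coverage argument used for one output by Block and Polyanskiy (2023).

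## 5. Numerical Determination of $M$

Inequality (4) gives pool sizes that are valid at finite $m$ for every tight algorithm. If $\mathrm EW^2<\infty$, Chernoff's method and $e^{-x}\le1-x+x^2/2$ bound the lower tail of $S$ (Maurer (2003)). For $0<\delta<1$,
$$\Pr(\max_iq_i>b)\le K((1-\delta)\lambda)+\exp\Big(-\frac{M\delta^2}{2\,\mathrm EW^2}\Big).\tag{7}$$
For Li's Pareto$(s)$ weights, scaled to mean one, $\Psi(t)=\{1+t/(s-1)\}^{1-s}$ and $\mathrm EW^2=2(s-1)/(s-2)$ when $s>2$.

For exponential weights, $W_1/S$ has the Beta$(1,M-1)$ distribution, and (3) gives directly
$$\Pr(\max_iq_i>b)\le M\,\mathrm E\phi(r_1)=m\Big\{\Big(1-\frac bm\Big)^M-\Big(1-\frac{b+1}m\Big)^M\Big\}.\tag{8}$$

Table 1 compares the resulting pool sizes with the smallest ones listed by Li (2007). The last column evaluates a proved bound, so no simulation is involved.

**Table 1.** Pool sizes for $m=1{,}000$ and $\gamma=0.05$.

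| Distribution | $b$ | Li (2007) | New $M$ | Formula | Bound on $\Pr(\max_iq_i>b)$ |
|---|---|---|---|---|---|
| Pareto(2.5) | 2 | 458,764 | 340,000 | (7), $\delta=0.016$ | 0.04963 |
| Pareto(5) | 1 | 63,520 | 44,500 | (7), $\delta=0.03$ | 0.04992 |
| Pareto(10) | 1 | 25,050 | 19,000 | (7), $\delta=0.04$ | 0.04956 |
| Exponential | 1 | 12,418 | 9,899 | (8) | 0.04998 |

## 6. Conclusion

Theorem 1 determines which pool sizes meet Li's requirement for every weight distribution with infinite support. Under Sampford resampling, the governing quantity is the expected excess of the weight over a threshold. Under (5) with $M/m\to\infty$, the same quantity decides whether the resample is asymptotically i.i.d. For unbounded weights, no selection rule achieves this with a pool that is smaller at first order.

Theorems 2 and 3 concern Sampford resampling only, and we make no such claim for systematic resampling. The $o(1)$ terms are given without rates. Like Li's rule, ours requires a model for the tail of the weight.

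## Appendix. Proofs

We use two standard results.

The first is the local limit theorem (see Pitman (1997)). If $N$ is a sum of independent Bernoulli variables with mean $a$ and variance $d$, then, uniformly as $d\to\infty$,
$$\sup_k\big|\sqrt{2\pi d}\,\Pr(N=k)-e^{-(k-a)^2/(2d)}\big|\to0.\tag{9}$$

The second is the mean central limit theorem (Goldstein (2010)). A sum of i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\mu_3$ can be coupled with a normal variable of the same mean and variance so that their expected absolute difference is at most $\mu_3/\sigma^2$.

We also record a consequence of $\lambda\to\infty$. Put $u_i=W_i/\lambda$ and $\chi(x)=x\min(x,1)$. Then $\mathrm E\sum_i\chi(u_i)=mv$, where $v=\mathrm E[W\min(W/\lambda,1)]\to0$ by dominated convergence. We have $r_i=u_iM/S$, $S/M\to1$ in probability, and $\chi(ax)\le\max(1,a^2)\chi(x)$. Since $x-\chi(x)=x(1-x)_+$,
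$$\sum_i\chi(r_i)=o_p(m),\qquad m-o_p(m)=\sum_ir_i(1-r_i)_+\le d\le m.\tag{10}$$

### A.1. Proof of Lemma 1

Expectations here refer to independent $B_i$. For a set $J$ of indices, let $N_J$ and $A_J$ be the corresponding partial sums. For $i\in J$, both $\mathrm E[B_i(1-\rho_i);N_J=n]$ and $\mathrm E[B_i-\rho_i;N_J\ge n]$ equal $\rho_i(1-\rho_i)\Pr(N_{J\setminus\{i\}}=n-1)$. Summing over $i$,
$$\mathrm E[A_J;N_J=n]=\mathrm E[N_J-\mathrm EN_J;N_J\ge n].$$
Taking all indices gives $C=\mathrm E(N-n)_+$. Its asymptotic form follows from the central limit theorem, as $(N-n)/\sqrt d$ has second moment one.

Now take $J=H^c$, $\Lambda=\sum_{i\in H}\rho_i$ and $Z=N_J-(n-\Lambda)$. The probability in the lemma is
$$\prod_{i\in H}(1-\rho_i)\cdot\mathrm E[Z;Z\ge\Lambda]/C .$$
We have $N-n=Z+(N_H-\Lambda)$, with the last term independent of $Z$ and centred. Jensen's inequality and $(N_H-\Lambda)_+\le N_H$ give $\mathrm EZ_+\le C\le\mathrm EZ_++\Lambda$. Also $\mathrm EZ_+-\Lambda\le\mathrm E[Z;Z\ge\Lambda]\le\mathrm EZ_+$. So $\mathrm E[Z;Z\ge\Lambda]/C$ lies in $[1-2\Lambda/C,1]$. Finally, $2\Lambda\prod_{i\in H}(1-\rho_i)\le2\Lambda e^{-\Lambda}<1$.

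### A.2. Proof of Theorem 1

By passing to subsequences, we may assume that $\lambda$ has a limit $\lambda_\infty\in[1/b,\infty]$. Since $\sigma_\lambda^2\le(b+2)\lambda$, we have $\mathrm{Var}(T/\lambda)\le(b+2)/m$, so $T/\lambda=\mu_\lambda+o_p(1)$.

If $W$ is unbounded and $\lambda_\infty<\infty$, then $\max_ir_i\to\infty$ in probability and each $F(2\lambda)\to1$. Both sides of (a), (b) and (c) then tend to one. Two cases remain:

- Case I: $\lambda\to\infty$.
- Case II: $\lambda_\infty<\infty$ and $W$ is bounded.

*Step 1. Probabilities given the pool.* For $t>0$ put
$$\Theta_0(t)=1-\prod_i\{1-\phi(W_i/t)\},\quad\Theta_+(t)=\min\Big\{1,\sum_i\phi(W_i/t)\Big\},\quad\Theta_-(t)=\max_i\phi(W_i/t).$$
We show that the three probabilities in the theorem are $\mathrm E\Theta(S/m)+o(1)$, with the corresponding $\Theta$. If some $r_i\ge b+1$, every tight algorithm makes more than $b$ copies and each $\Theta(S/m)$ is one. Otherwise let $H=\{i:b<r_i<b+1\}$ and $\Lambda=\sum_{i\in H}\rho_i$. Then $\max_iq_i>b$ exactly when some $i\in H$ is rounded up.

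For (a), Lemma 1 shows that the conditional probability is within $1/C$ of $\Theta_0(S/m)$. It suffices that $d\to\infty$ in probability. In Case I this is (10). In Case II, the function $x\mapsto(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$ is Lipschitz, so $d/M$ converges in probability to its mean at $x=W/\lambda_\infty$. That mean is positive, since a bounded variable with infinite support cannot be confined to multiples of $\lambda_\infty$.

For (b), use systematic sampling. Lay intervals of lengths $\rho_i$ end to end from zero, beginning with those in $H$. Round up the indices whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $(0,1)$. This algorithm is tight and attains the upper bound $\min(1,\Lambda)$ in (3).

For (c), only Case I arises. Let $d'=\sum_{j\notin H}\rho_j(1-\rho_j)$. By (10), $|H|\le\sum_i\chi(r_i)=o_p(m)$ and $d'\ge m-o_p(m)$, so $|H|<d'$ with probability tending to one. On that event, use one uniform $U$ to round up each $i\in H$ with $U<\rho_i$. Let $n_H$ be the number rounded up. For $j\notin H$ put
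$$\rho_j'=\rho_j+(\Lambda-n_H)\rho_j(1-\rho_j)/d' .$$
These numbers lie in $[0,1)$, sum to $n-n_H$, and have means $\rho_j$. Round them by Sampford's design. The resulting algorithm is tight and attains the lower bound in (3). Off that event, use any tight algorithm.

*Step 2. Truncation.* Let $S'=\sum_i\min\{W_i,(b+2)\lambda\}$. With probability tending to one, $0<S/m\le\lambda(b+2)/(b+1)$. On this event, either $S'=S$, or some $W_i>(b+2)\lambda$ and $\Theta(S/m)=\Theta(S'/m)=1$. So we may replace $S$ by $S'$.

*Step 3. Decoupling.* Let $V_i$ be i.i.d. and independent of the pool. Their fixed distribution has a density bounded by $\bar p$ on $(0,2)$, with any remaining mass at $\infty$. Put $Z_i=W_i/(b+V_i)$ and $Z^*=\max_iZ_i$. We claim that, with $T$ independent of $Z^*$,
$$\Pr(Z^*\le S'/m)=\Pr(Z^*\le T)+o(1).\tag{11}$$

Order the records $(W_i,V_i)$ by $Z_i$, breaking ties with independent uniform labels. Given the top record, the others are i.i.d. conditioned to lie below it. The sample can therefore be generated, up to order, as follows.

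1. Draw the top record.
2. Independently draw $M$ i.i.d. records, with truncated sum $\tilde S$.
3. Replace the first of these by the top record. Replace every other one that lies above the top record by a fresh record conditioned to lie below it.

The expected number of replacements is $1+(M-1)/(M+1)<2$. Hence $\mathrm E|S'-\tilde S|\le2(b+2)\lambda$, and $\tilde S$ is independent of $Z^*$. By the mean central limit theorem, we can construct $T$, also independent of $Z^*$, with $\mathrm E|\tilde S-mT|\le(b+2)\lambda$. For every $x>0$, Markov's inequality now gives
$$|\Pr(Z^*\le S'/m)-\Pr(Z^*\le T)|\le\frac{3(b+2)}x+\Pr(|Z^*-T|\le x\lambda/m).$$
It remains to show that the last probability tends to zero for fixed $x$.

In Case II, $\sigma_\lambda$ is bounded away from zero, because $W$ is nonconstant with mean one and $(b+2)\lambda_\infty>1$. The standard deviation of $T$ is then of exact order $m^{-1/2}$, and the assertion follows by conditioning on $Z^*$.

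In Case I, $T/\lambda\to1$ in probability. The density of $Z_1$ at $t>0$ is at most $\bar p\,(b+2)\{1-G(bt)\}/t$. By the union bound, $Z^*$ falls in a given subinterval of $[\lambda/2,\infty)$ of length $2x\lambda/m$ with probability at most
$$4x\bar p\,(b+2)\,\lambda\{1-G(b\lambda/2)\}.$$
This tends to zero because $\mathrm EW<\infty$. Conditioning on $T$ proves (11).

*Step 4. Choice of $V_i$.* We show that $\mathrm E\Theta(S'/m)=\mathrm E\Theta(T)+o(1)$, with $T$ independent of the pool. The events $S'=0$ and $T\le0$ have vanishing probability and are ignored.

If $V_i$ is uniform on $(0,1)$, then $\Pr(Z^*\le t\mid\text{pool})=1-\Theta_0(t)$, and (11) applies directly.

If $V_i$ has density $se^{-sy}$ on $(0,1)$ and mass $e^{-s}$ at $\infty$, then $\Pr(Z^*\le t\mid\text{pool})=\exp\{-s\sum_i\phi(W_i/t)\}$. The function $\min(1,y)$ is a uniform limit on $[0,\infty)$ of polynomials in $e^{-y}$. So (11) for $s=1,2,\ldots$ gives the assertion for $\Theta_+$.

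If $V_i$ is uniform on $(y,y+\epsilon)$ with $y,\epsilon\in(0,1)$, then
$$1\{\max_iW_i\le(b+y)t\}\le\Pr(Z^*\le t\mid\text{pool})\le1\{\max_iW_i\le(b+y+\epsilon)t\}.$$
Integrated over $y\in(0,1)$, the left side is $1-\Theta_-(t)$, and the right side exceeds it by at most $\epsilon$. Apply (11) and dominated convergence, and let $\epsilon\to0$.

Finally, $\mathrm E\Theta_\pm(t)=F_\pm(t)$, and $\mathrm E\Theta_0(t)=1-\{1-K(t)/M\}^M$ is within $1/M$ of $F_0(t)$. This completes the proof.

### A.3. Proof of Corollary 1

Along subsequences with $\lambda$ bounded, both sides tend to zero. So let $\lambda\to\infty$. By Theorem 1, it suffices that $K(T)/K(\lambda)\to1$ in probability, or that $K(T)$ and $K(\lambda)$ both tend to zero.

In the regularly varying case, $K(t)/M\sim\{1-G(t)\}\int_b^{b+1}x^{-s}dx$ as $t\to\infty$, and $T/\lambda\to1$ in probability. The ratio therefore tends to one.

In the Gamma case with $\lambda\le\sqrt m$, we have $T-\lambda=-\lambda\Psi((b+2)\lambda)+O_p(\sqrt{\lambda/m})=o_p(1)$. The hazard rate is bounded at infinity, so again the ratio tends to one. If $\lambda>\sqrt m$, then $K(\lambda/2)\le\lambda^3\{1-G(b\lambda/2)\}\to0$.

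### A.4. Proof of Proposition 1

Choose $s\in(c,2)$ and $\nu\in(2s-2,s)$. Let $a_k=2^{k!}$. Give $W$ mass $p_k=\kappa a_k^{-s}$ at $a_k$, with $\kappa$ chosen so that $\mathrm EW=1$, and put the remaining mass at zero. Then $\mathrm EW^c<\infty$. This distribution arises from a uniform $h$ and a step function $f$.

Write $a=a_{k+1}$, so that $a_k=a^{o(1)}$ as $k\to\infty$. Take
$$\epsilon=\kappa a^{1-s},\qquad m=\lceil a^\nu\rceil,\qquad M=\lceil ma_k(1+\epsilon/2)/b\rceil=a^{\nu+o(1)} .$$
Then $M\Pr(W>a_k)\to0$ and $Mp_k\to\infty$, so $\xi=a_k$ eventually. The left side of (2) is $a^{\nu/2+1-s+o(1)}\to\infty$. For the other values of $m$, take $M$ large enough for (2). This is possible because $\xi/M\to0$ as $M\to\infty$.

Along the chosen subsequence, $1-\mu_\lambda=\Psi((b+2)\lambda)\sim\epsilon$ and $\sigma_\lambda/\sqrt M\le a^{-\nu/2+o(1)}=o(\epsilon)$. Thus $a_k/T=b\{1+\epsilon/2+o_p(\epsilon)\}$, and
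$$K(T)\ge Mp_k\,\phi(a_k/T)=\{1+o_p(1)\}\,Mp_kb\epsilon/2 .$$
This tends to infinity since $\nu>s-1$. Theorem 1(a) completes the proof.

### A.5. Proof of Theorem 2

We compare Sampford resampling with conditioned independent rounding, a device due to Hájek (1964). Here the comparison is made at the nonrandom level $\lambda$.

Let $R_x(k)=(1-|x-k|)_+$ for integer $k$. This is the distribution of $\lfloor x+U\rfloor$ for uniform $U$. By Stirling's formula,
$$\beta=\binom Mm\lambda^{-m}(1-1/\lambda)^{M-m}\sim(2\pi m)^{-1/2}.$$
Given the pool, let $P(q)$ be the Sampford probability of the count vector $q$. When $n\ge1$,
$$P(q)=\frac AC\,1\Big\{\sum_iq_i=m\Big\}\prod_iR_{r_i}(q_i),$$
where $A$ is evaluated at $B_i=q_i-\lfloor r_i\rfloor$. With $u_i=W_i/\lambda$, define
$$Q(q)=\frac1\beta\,1\Big\{\sum_iq_i=m\Big\}\prod_iR_{u_i}(q_i).$$
Steps 1 to 3 show that
$$\mathrm E\sum_q|P(q)-Q(q)|\to0.\tag{12}$$

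*Step 1. The mass of $Q$.* Under $\prod_iR_{u_i}$, the total $\sum_iq_i$ is an integer plus a Bernoulli sum with variance at least $\sum_iu_i(1-u_i)_+$. The latter is a sum of independent terms in $[0,1/4]$, with mean $m(1-v)$ and variance at most $m$. For fixed $\epsilon\in(0,1)$, it is below $(1-\epsilon)m$ with probability $O(1/m)$. By (9),
$$\mathrm E\sum_qQ(q)\le\beta^{-1}\big[\{1+o(1)\}\{2\pi(1-\epsilon)m\}^{-1/2}+O(1/m)\big].$$
Hence $\limsup\mathrm E\sum_qQ(q)\le1$.

*Step 2. The normalization.* Write $r_i=(1+\eta)u_i$, so that $\sum_iu_i=m/(1+\eta)$. By (5), $D=o(\sqrt m)$. Splitting $u_i$ into $\min(u_i,1)$ and $(u_i-1)_+$ gives
$$\mathrm E\Big|\sum_iu_i-m\Big|\le\sqrt{mv}+2D=o(\sqrt m).$$
Thus $\eta=o_p(m^{-1/2})$.

Fix $c_1\in(c_0,1)$. Call $i$ *heavy* if $u_i>c_1$, and *light* otherwise. By (5),
$$\mathrm E\sum_{i\text{ heavy}}u_i\le\frac{c_1}{c_1-c_0}\,m\Psi(c_0\lambda)=o(\sqrt m).$$
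In particular, there are $o_p(\sqrt m)$ heavy indices. With probability tending to one, every light index has $r_i<1$.

*Step 3. The affinity.* Let $a_i=\sum_k\{R_{u_i}(k)R_{r_i}(k)\}^{1/2}$. For heavy $i$, $1-a_i$ is at most the total variation distance between $R_{u_i}$ and $R_{r_i}$, which is at most $|u_i-r_i|=|\eta|u_i$. For light $i$,
$$1-a_i\le\frac12\Big\{\frac{(u_i-r_i)^2}{u_i}+\frac{(u_i-r_i)^2}{1-u_i}\Big\}\le\frac{\eta^2u_i}{2(1-c_1)},$$
with $a_i=1$ if $u_i=0$. By Step 2, $\sum_i(1-a_i)=o_p(1)$. Hence $\prod_ia_i\to1$ in probability.

The distribution $(R_{u_i}R_{r_i})^{1/2}/a_i$ is that of $\lfloor r_i\rfloor+B_i$, where $B_i$ is Bernoulli$(\tilde\rho_i)$ for some $\tilde\rho_i$. For light $i$, the odds of $\tilde\rho_i$ are the geometric mean of the odds of $u_i$ and $r_i$, so $|\tilde\rho_i-\rho_i|\le|\eta|u_i$. For heavy $i$, $|\tilde\rho_i-\rho_i|\le1$. Therefore
$$\sum_i|\tilde\rho_i-\rho_i|=o_p(\sqrt m).$$

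Let $\widetilde{\Pr}$ and $\tilde{\mathrm E}$ refer to these independent variables, given the pool. By (10), $N$ has mean $n+o_p(\sqrt m)$ and variance $m+o_p(m)$. So (9) gives
$$\widetilde{\Pr}(N=n)=\{1+o_p(1)\}(2\pi m)^{-1/2}.$$
Similarly, $A=\sum_iB_i(1-\rho_i)$ has mean $m+o_p(m)$ and variance $O_p(m)$, so $\widetilde{\Pr}\{A<(1-\epsilon)m\}=O_p(1/m)$. Lemma 1 and (10) give $C\beta\to1/(2\pi)$ in probability. Consequently,
$$\sum_q\sqrt{P(q)Q(q)}=\frac{\prod_ia_i}{\sqrt{C\beta}}\ \tilde{\mathrm E}\big[\sqrt A;N=n\big]\ge\sqrt{1-\epsilon}-o_p(1).$$
The left side is nonnegative and $\epsilon$ is arbitrary, so its expectation has limit inferior at least one. Together with Step 1, this gives $\mathrm E\sum_q(\sqrt P-\sqrt Q)^2\to0$. The Cauchy–Schwarz inequality yields (12).

*Step 4. The distribution of the resample.* Under both $P$ and $Q$, list the selected values in random order and integrate over the pool. By (12), the two resulting measures differ by $o(1)$ in total variation norm.

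Under $Q$, the part with $\max_iq_i>1$ is carried by vectors with two equal coordinates. It is singular with respect to $\prod_jf(y_j)$. For the remaining part, note that $R_u(1)=ug(u)$ and
$$\mathrm ER_{W/\lambda}(0)=1-\frac1\lambda+\frac{\Psi(\lambda)}\lambda=\Big(1-\frac1\lambda\Big)\Big(1+\frac D{M-m}\Big).$$
Its density is therefore
$$\frac1\beta\binom Mm\{\mathrm ER_{W/\lambda}(0)\}^{M-m}\prod_{j=1}^mR_{\omega(y_j)/\lambda}(1)h(y_j)=\Big(1+\frac D{M-m}\Big)^{M-m}\prod_{j=1}^mg\Big(\frac{\omega(y_j)}\lambda\Big)f(y_j).$$
Since $D^2=o(m)$ and $\lambda\to\infty$, the leading factor is $e^D\{1+o(1)\}$. Now $1-\Delta(M)$ is the mass of the minimum of the two distributions being compared, so (6) follows. We also obtain
$$\Pr(\max_iq_i\le1)=e^D\,\mathrm EL+o(1).$$

*Step 5. Parts (a) and (b).* Write $u=\omega/\lambda$, and let $\mathrm E_f$ denote expectation under $f$. For any function $\psi\ge0$ we have $m\,\mathrm E_f\psi(u)=M\,\mathrm E[u\psi(u)]$. Also $M\,\mathrm E(u-1)_+=D$. The definition of $g$ gives
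$$u(1-g)=2(u-1)_+-(u-2)_+,\qquad u(1-\sqrt g)\ge(u-1)_+,\qquad u(1-g)^2\le4(u-1)_+^2 .$$

Let $y=m\,\mathrm E_f(1-g)$. Then $\mathrm EL=(1-y/m)^m=e^{-y}+O(1/m)$, with $y\le2D$ and $y\le m\,\mathrm E[W;W>\lambda]$. As $\min(1,e^DL)\ge L$, the two upper bounds in (a) follow. The lower bound follows from
$$\mathrm E\min(1,e^DL)\le e^{D/2}(\mathrm E_f\sqrt g)^m\le e^{D/2}e^{-D}.$$

In (b), the assumption says that $M\,\mathrm E(u-1)_+^2\to0$. Since $(u-2)_+\le(u-1)_+^2$, we get $y=2D+o(1)$. Also $\mathrm{Var}\,L\le m\,\mathrm E_f(1-g)^2\to0$. Hence $e^DL-e^{-D}\to0$ in mean square, and both assertions follow from Step 4.

### A.6. Proof of Corollary 2

In both cases $\lambda\to\infty$. In case (i),
$$m\Psi(\lambda/2)\le m(\lambda/2)^{1-c}\,\mathrm E[W^c;W>\lambda/2]\to0 .$$
In case (ii), $\Psi(x)=o(e^{-tx})$, so $m\Psi(\lambda)\to0$ and $\sqrt m\,\Psi(3\lambda/4)\to0$. Thus (5) holds and $D\to0$ in both cases. Apply Theorem 2(a).

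### A.7. Proof of Theorem 3

Fix $\kappa\in(1/k,1)$. Let $E=\{y:\omega(y)>\lambda/\kappa\}$ and $a=m\,\mathrm E[W;W>\lambda/\kappa]>0$. Let $Z$ be the number of distinct output values in $E$.

For an i.i.d. sample from $f$, $Z$ is Binomial$(m,a/m)$. For any selection rule, $Z$ is at most the number of pool members in $E$, so $\mathrm EZ\le M\Pr(W>\lambda/\kappa)\le\kappa a$.

Put $x=\min(a,1-\kappa)$, and consider the statistic $(1-x/a)^Z\in[0,1]$, with $0^0=1$. Under a selection rule its mean is at least $1-\kappa x$. Under i.i.d. sampling its mean is $(1-x/m)^m\le1-x+x^2/2$. Hence, for all $m$ and $M$,
$$\Delta^*(M)\ge\frac{(1-\kappa)x}2\ge\frac{(1-\kappa)^2}2\min(a,1).\tag{13}$$

Let $\lambda'=\lceil kM\rceil/m$ and $c_0=1/(k\kappa)<1$, so that $m\Psi(c_0\lambda')\le a$. Along any subsequence with $a\le1$, condition (5) holds for $\lambda'$, and $\lambda'\to\infty$ because $W$ is unbounded. Theorem 2(a) then gives $\Delta(\lceil kM\rceil)\le a+o(1)$. Therefore, in all cases,
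$$\Delta(\lceil kM\rceil)\le\min(a,1)+o(1)\le2(1-\kappa)^{-2}\Delta^*(M)+o(1).$$
Letting $\kappa\downarrow1/k$ proves the inequality.

If $\Delta^*(M)\to0$, then (13) gives $m\Psi(k\lambda)\le a\to0$. Moreover $\Delta(\lceil kM\rceil)\to0$ for every fixed $k>1$. Letting $k$ decrease to one sufficiently slowly with $m$ gives the sequence $M'$.
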